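\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\bar{\overline}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}

\title{A single jump time and the sharp modulus of continuity of optimal controls for semilinear parabolic problems without the separation condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We study semilinear parabolic control problems with a mixed constraint and a box constraint, allowing the interval of admissible control values to shrink to a point. The integrand is strongly convex in the control, and the mixed constraint is strictly monotone in the state and strictly compatible with the Dirichlet condition. Without any separation condition or constraint qualification, we show that every locally optimal control is locally H\"older continuous outside a single time slice, which depends only on the constraints. A jump at that time can occur. For smooth coefficients, the local modulus of continuity after that time is $(|\Delta x|\log\frac1{|\Delta x|})^{2/3}+|\Delta t|^{1/2}\log\frac1{|\Delta t|}$. Both terms, logarithms included, are attained in every dimension $N\ge2$ by a convex problem with polynomial data. Under the separation condition the control is Lipschitz continuous in time, although the adjoint state need not be.}

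\medskip
\noindent{\bf Key words.} Regularity of optimal solutions, semilinear parabolic control, mixed pointwise constraints, separation condition, measure-valued multipliers.

\noindent{\bf AMS Subject Classifications.} 49K20, 49N60, 35K58

\section{Introduction}

Let $N\ge 2$, let $\Omega\subset\R^N$ be a bounded connected open set with a $C^2$ boundary $\Gamma$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times[0,T]$. We study locally optimal pairs $(\bar y,\bar u)$, with $\bar u\in L^\infty(Q)$, of the problem
\begin{align}
&J(y,u):=\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&\text{s.t.}\notag\\
&y_t+Ay+f(y)=u\quad\text{in } Q, \label{P2}\\
&y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\quad\text{in }\Omega, \label{P3}\\
&g(x,t,y)+\epsilon u\le 0\quad\text{a.e. in } Q, \label{P4}\\
&a\le u\le b\quad\text{a.e. in } Q. \label{P5}
\end{align}
Here $\epsilon>0$ and $a<b$ are constants, and $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. The feasible set is denoted by $\Phi$.

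The regularity of an optimal control is usually deduced from that of the multipliers. For mixed constraints, multipliers which are functions were obtained in \cite{AR,BT,CT21,RT}. From them R\"osch and Tr\"oltzsch \cite{RT} derived Lipschitz continuity of the control in elliptic problems (see also \cite{NTGH}) and H\"older continuity in parabolic problems. Parabolic problems with a mixed constraint and no separate box constraint are treated in \cite{KK1} and, on an infinite horizon, in \cite{Kh}.

Problem \eqref{P1}--\eqref{P5} is that of Khanh and Kien \cite{KK}. They obtain bounded multipliers under the sign condition $f'(\bar y)\ge-g_y/\epsilon\ge0$ and the \emph{separation condition}
\begin{equation}\label{sep}
a-\bar u+\epsilon\bar u+g(x,t,\bar y)\le-\gamma<0\quad\text{a.e. in }Q .
\end{equation}
For H\"older continuity of the multipliers and of $\bar u$ they also require that \eqref{P4} is inactive wherever $\bar u=b$.

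Put $\beta=-g/\epsilon$ and $m=\min(b,\beta)$. Then \eqref{P4}--\eqref{P5} read $a\le u\le m(x,t,y)$, and \eqref{sep} says exactly that the \emph{pinching set}
\[
Z=\{(x,t)\in\bar Q:\ \beta(x,t,\bar y(x,t))=a\}
\]
is empty. This is a hypothesis on the unknown solution. On $Z$ the implied state constraint $\beta(x,t,y)\ge a$ is active. One must then expect singular multipliers, as for nonregular mixed constraints in the control of ordinary differential equations \cite{BC,DO}. The adjoint state may be unbounded, and the Robinson constraint qualification may fail. We ask how regular the optimal control is in this situation.

We assume that $f,L,g$ are of class $C^2$, $f'\ge0$, $L$ is strongly convex in $u$, and $Ay_0$ is bounded. Except in (d), we also assume that $g_y$ has no zeros and that $g(x,t,0)+\epsilon a<0$ on $\Sigma$. Our results are the following.

\begin{itemize}
\item[(a)] One uncontrolled parabolic equation determines a \emph{critical time} $t_*\in\{-\infty\}\cup[0,T]$. All feasible controls coincide before $t_*$. The Robinson constraint qualification holds at every feasible point if $t_*=-\infty$, and at none otherwise. In both cases there are normal multipliers for $t>t_*$ (Proposition \ref{prop} and Theorem \ref{thm-KKT}).
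\item[(b)] For bounded measurable $a_{ij}$, every locally optimal control is locally H\"older continuous on $\bar Q\setminus\{t=t_*\}$ (Theorem \ref{thm-H}). It can jump at $t_*$ (Example \ref{ex-jump}).
\item[(c)] For smooth $a_{ij}$, the control satisfies, locally in $\{t>t_*\}$,
\begin{equation}\label{modulus}
|\bar u(x,t)-\bar u(x',t')|\le C\Big[\big(|x-x'|\,\ell(|x-x'|)\big)^{2/3}+|t-t'|^{1/2}\,\ell(|t-t'|)\Big],
\end{equation}
where $\ell(s)=\log(3+1/s)$ (Theorem \ref{thm-mod}). Neither term can be replaced by one of smaller order (Theorem \ref{thm-sharp}).
\item[(d)] If \eqref{sep} holds, then $\bar u$ is Lipschitz continuous in $t$, and in $(x,t)$ when the $a_{ij}$ are smooth (Theorem \ref{thm-H}). No sign condition is needed, and \eqref{P4} may be active where $\bar u=b$. At such points the multiplier can be discontinuous and the adjoint state can fail to be Lipschitz continuous in $t$ (Example \ref{ex-junction}).
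\end{itemize}
We do not treat the case where $Z\neq\emptyset$ and $g_y$ has zeros.

As in \cite{RT}, we write $\bar u$ as a projection of a function of the adjoint state. The idea that such a projection can remove the poles of the adjoint state is due to work on elliptic state constraints, see \cite{CT10}. It is not sufficient here, because every positive level set of the heat kernel accumulates at the pole. We combine it with two further facts: the admissible interval shrinks quadratically near $Z$, and the adjoint state is bounded on one side. The second fact lets us use the gradient estimate of Souplet and Zhang \cite{SZ}, which produces the logarithms in \eqref{modulus}.

Section 2 collects estimates for parabolic equations. Section 3 introduces the critical time and constructs the multipliers. The regularity theorems are proved in Section 4, and the examples are in Section 5.

\section{Auxiliary results}

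\subsection{State equation and heat kernel}

We write $P=\partial_t+A$, $P^*=-\partial_t+A$ and $z=(x,t)$. H\"older exponents refer to the parabolic distance $|z-z'|_p=\max(|x-x'|,|t-t'|^{1/2})$. Since the adjoint equation runs backwards in time, we use the cylinders
\[
C_r(z)=\{(x',t'):\ |x'-x|\le r,\ 0\le t'-t\le r^2\}.
\]
Solutions are weak solutions, and $c,C$ are positive constants which may change from line to line. The hypotheses are as follows.

\medskip
\noindent$(H1)$ The coefficients $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic, $y_0\in H_0^1(\Omega)$ and $Ay_0\in L^\infty(\Omega)$.

\noindent$(H2)$ $f\in C^2(\R)$ and $f'\ge0$.

\noindent$(H3)$ $L\in C^2(\bar Q\times\R^2)$, $g\in C^2(\bar Q\times\R)$ and $L_{uu}\ge\gamma_1>0$.

\noindent$(H4)$ $g_y$ has no zeros, and $g(x,t,0)+\epsilon a<0$ on $\Sigma$.

\noindent$(H5)$ The $a_{ij}$ are restrictions of functions in $C^\infty(\R^N)$.
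\medskip

Under $(H1)$ and $(H2)$ the following facts are classical.

\medskip
\noindent$(F1)$ (\cite[Chapters III and V]{LSU}, \cite[Chapter 5]{Tr}.) Each $u\in L^\infty(Q)$ has a unique state $y$. The map $u\mapsto y$ is of class $C^1$ from $L^\infty(Q)$ to $C(\bar Q)$, and it sends bounded sets to bounded sets of a H\"older space on $\bar Q$. Weak-star convergence of controls implies uniform convergence of states.

\medskip
\noindent$(F2)$ (\cite[Chapter 3]{Da}, \cite[Chapter 6]{Ou}.) Let $G(t,x,\xi)$ be the Dirichlet heat kernel of $A$, extended by zero to $t\le0$. It is continuous on $\R\times\bar\Omega\times\bar\Omega$ outside $\{t=0,\ x=\xi\}$, and positive for $t>0$ and $x,\xi\in\Omega$. Moreover $\int_\Omega G\,d\xi\le1$ and
\begin{equation}\label{gauss}
G+t|\partial_tG|\le Ct^{-N/2}\exp(-c|x-\xi|^2/t)\quad\text{for } t>0 .
\end{equation}
For a function or a measure $\nu$ on $\bar Q$ we put
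\[
\G\nu(x,t)=\int G(t-s,x,\xi)\,d\nu(\xi,s),\qquad \G^*\nu(x,t)=\int G(s-t,x,\xi)\,d\nu(\xi,s).
\]
Suppose that $P\zeta+V\zeta=F$ with zero initial and boundary values, where $0\le F\in L^\infty(Q)$ and $|V|\le C_0$. The maximum principle gives
\begin{equation}\label{comp}
\exp(-C_0T)\,\G F\le\zeta\le\exp(C_0T)\,\G F .
\end{equation}
The same holds for $P^*$ and $\G^*$ with zero terminal values.

\medskip
\noindent$(F3)$ (De Giorgi--Nash--Moser estimates, \cite[Chapter VI]{Li}.) Let $v\in L^2(0,T;H^1_0(\Omega))\cap C(\bar Q)$ satisfy $v(\cdot,T)=0$ and $|P^*v|\le C_0(1+|v|)$ in $C_r(z)\cap Q$, where $z\in\bar Q$ and $r\le1$. Then, on $C_{r/2}(z)\cap\bar Q$,
\[
\sup|v|+r^\alpha[v]_\alpha\le C\big(1+r^{-N-2}\|v\|_{L^1(C_r(z)\cap Q)}\big).
\]
Here $[v]_\alpha$ is the H\"older seminorm, and $\alpha\in(0,1)$ and $C$ do not depend on $v,z,r$.

\medskip
Under $(H5)$ we also use the interior Schauder estimates and the $W^{2,1}_q$ estimates, $q<\infty$, the latter up to the boundary \cite[Chapter IV]{LSU}. Functions in $W^{2,1}_q$ with $q>N+2$ are Lipschitz continuous with respect to $|\cdot|_p$.

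\subsection{Two local estimates}

The first lemma needs H\"older continuity of the right-hand side at one point only, in the spirit of the pointwise Schauder estimates of \cite{Ca}.

\begin{lemma}\label{lem-time}
Suppose that $(H1)$ holds. Let $r,\alpha\in(0,1]$, $z_0=(x_0,t_0)\in\bar Q$ and $U=\{z\in\bar Q:|z-z_0|_p<r\}$. Let $\nu$ be a signed measure on $\bar Q$ of total variation at most $M$. Assume that $\nu$ has a density $F$ on $U$ and that, for some $F_0\in L^\infty(\Omega)$ with $|F_0|\le M$,
\[
|F(x,t)-F_0(x)|\le M|(x,t)-z_0|_p^\alpha\quad\text{a.e. in }U .
\]
Then for $t\in[0,T]$ with $|t-t_0|\le r^2/2$ we have
\[
|\G\nu(x_0,t)-\G\nu(x_0,t_0)|\le CM|t-t_0|,
\]
where $C$ does not depend on $z_0$ or $\nu$. The same is true for $\G^*$.
\end{lemma}

\begin{proof}
Write $\nu=F_0+R+\nu'$, where $R=(F-F_0)\chi_U$. Then $\nu'$ vanishes on $U$ and has total variation at most $CM$. Put $h=|t-t_0|$.

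The function $\G F_0(x_0,t)=\int_0^t\int_\Omega G(s,x_0,\xi)F_0(\xi)\,d\xi ds$ has Lipschitz constant at most $M$.

If $(\xi,s)\notin U$ and $|t'-t_0|\le r^2/2$, then $|\xi-x_0|\ge r$ or $|t'-s|\ge r^2/2$. Hence $|\partial_tG(t'-s,x_0,\xi)|\le Cr^{-N-2}$ by \eqref{gauss}, and $\nu'$ contributes at most $CMh$.

Since $|R|\le M$, the part of $R$ with $s\ge t_0-2h$ contributes at most $6Mh$. If $s<t_0-2h$, then $t'-s$ is comparable to $t_0-s$ for all $t'$ between $t_0$ and $t$. By \eqref{gauss}, this part of $R$ contributes at most
\[
CMh\int_0^{t_0}(t_0-s)^{\alpha/2-1}\,ds\le CMh .
\]
The statement for $\G^*$ follows by reversing time.
\end{proof}

For the second lemma we recall \cite[Theorem 1.1]{SZ}. Consider a complete Riemannian manifold of dimension $N\ge2$ with Ricci curvature at least $-\Lambda$, where $\Lambda\ge0$. If $0<v\le M$ solves the heat equation on $B(x_0,R)\times[t_0-R^2,t_0]$, then
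\begin{equation}\label{SZ}
\frac{|\nabla v|}{v}\le C_N\Big(\frac1R+\sqrt\Lambda\Big)\Big(1+\log\frac Mv\Big)\quad\text{on } B(x_0,R/2)\times[t_0-R^2/2,t_0].
\end{equation}

\begin{lemma}\label{lem-log}
Suppose that $(H1)$ and $(H5)$ hold. Let $r\le1$ and $C_r(z_0)\subset\Omega\times\R$. Let $p$ be continuous on $C_r(z_0)$ and satisfy
\[
1\le p\le M,\qquad |P^*p|\le C_0\,p\quad\text{in } C_r(z_0).
\]
Put $r_1=r/(1+\log M)$. Then for $(x,t)\in C_{\theta r_1}(z_0)$,
\[
|p(x,t)-p(z_0)|\le Cp(z_0)\Big(\frac{|x-x_0|}{r_1}+\frac{t-t_0}{r_1^2}+(t-t_0)^{1/2}\Big),
\]
where $\theta>0$ and $C$ depend only on $\Omega$, $A$ and $C_0$.
\end{lemma}

\begin{proof}
Extend $\mathfrak g=(a_{ij})^{-1}$ to a smooth Riemannian metric on $\R^N$ which is Euclidean outside a ball, and put $\omega=(\det\mathfrak g)^{1/4}$. Then $A(\omega v)=-\omega\Delta_{\mathfrak g}v+vA\omega$. Hence $p/\omega$ solves the backward heat equation of $\mathfrak g$ with a bounded potential.

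Let $v$ solve $-v_t=\Delta_{\mathfrak g}v$ in $C_r(z_0)$, with $v=p/\omega$ on the lateral boundary and at time $t_0+r^2$. The maximum principle gives $cv\le p\le Cv$, so $c\le v\le CM$. For small $\theta$, estimate \eqref{SZ} with time reversed yields
\[
|\nabla\log v|\le C/r_1\quad\text{on } C_{2\theta r}(z_0).
\]
Harnack's inequality \cite[Chapter VI]{Li}, applied at the scale $(t-t_0)^{1/2}$, gives $v(x_0,t)\le Cv(z_0)$ for $0\le t-t_0\le r^2/4$. Together these two bounds show that $p\le Cp(z_0)$ on $C_{2\theta r_1}(z_0)$.

On this cylinder write $p=p_1+p_2$, where $P^*p_1=0$ and $p_2$ has zero lateral and terminal values. Then $|p_1|\le Cp(z_0)$ and $|P^*p_2|\le Cp(z_0)$. After scaling, the Schauder estimates give
\[
r_1|\nabla p_1|+r_1^2|\partial_tp_1|\le Cp(z_0)\quad\text{on } C_{\theta r_1}(z_0),
\]
and the $W^{2,1}_q$ estimates give $|p_2(z)-p_2(z_0)|\le Cp(z_0)\,r_1|z-z_0|_p$ there. Since $r_1\le1$, the lemma follows.
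\end{proof}

\section{The critical time and existence of multipliers}

Assume $(H1)$--$(H4)$. Put $\sigma=1$ if $g_y<0$ and $\sigma=-1$ if $g_y>0$, so that $\sigma\beta_y>0$. Define the feedback
\[
k(x,t,y)=\begin{cases}\max(a,m(x,t,y))&\text{if }\sigma=1,\\ a&\text{if }\sigma=-1.\end{cases}
\]
It is bounded and locally Lipschitz. Hence the equation $Py+f(y)=k(\cdot,y)$ with conditions \eqref{P3} has a unique solution $y_*\in C(\bar Q)$. We put $u_*=k(\cdot,y_*)$ and define the \emph{critical time}
\[
t_*=\sup\{t\in[0,T]:\ \beta(x,t,y_*(x,t))=a\ \text{ for some }x\in\bar\Omega\},\qquad\sup\emptyset=-\infty .
\]
It depends neither on $L$ nor on a solution of the control problem.

As in \cite{KK}, the Robinson constraint qualification at $(y,u)\in\Phi$ means that there are $v\in L^\infty(Q)$ and $\delta>0$ such that
\begin{equation}\label{RCQ}
a+\delta\le u+v\le\min\big(b,\ \beta(\cdot,y)+\beta_y(\cdot,y)\zeta\big)-\delta\quad\text{a.e. in }Q,
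\end{equation}
where $P\zeta+f'(y)\zeta=v$ with zero initial and boundary values.

\begin{proposition}\label{prop}
Suppose that $(H1)$--$(H4)$ hold and $(y,u)\in\Phi$. Then:

\noindent$(i)$ $\beta(\cdot,y_*)\ge\beta(\cdot,y)\ge a$ on $\bar Q$. For $(x,t)\in\Omega\times[0,T]$, we have $y(x,t)=y_*(x,t)$ if and only if $u=k(\cdot,y)$ a.e. in $\Omega\times(0,t)$.

\noindent$(ii)$ $u=u_*$ a.e. in $Q\cap\{t<t_*\}$.

\noindent$(iii)$ The Robinson constraint qualification holds at $(y,u)$ if and only if $t_*=-\infty$.
\end{proposition}

\begin{proof}
$(i)$ Feasibility and continuity give $\beta(\cdot,y)\ge a$ on $\bar Q$ and $F:=\sigma(k(\cdot,y)-u)\ge0$. The function $\zeta=\sigma(y_*-y)$ solves $P\zeta+V\zeta=F$ with a bounded $V$ and zero data. The assertions follow from \eqref{comp}, the positivity of $G$ and $\sigma\beta_y>0$.

$(ii)$ Let $t_*>0$ and choose $x$ with $\beta(x,t_*,y_*(x,t_*))=a$. By $(H4)$, $x\in\Omega$. By $(i)$ and the strict monotonicity of $\beta$, we have $y(x,t_*)=y_*(x,t_*)$. Using the equivalence in $(i)$ in both directions, we get $u=k(\cdot,y)$ and then $y=y_*$ for $t<t_*$.

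$(iii)$ Suppose that \eqref{RCQ} holds. By $(F1)$, for small $s>0$ the control $u+sv$ is feasible, and it is at least $a+s\delta$. Applying $(i)$ to it gives $\beta(\cdot,y_*)\ge a+s\delta$. Hence $t_*=-\infty$.

Conversely, let $t_*=-\infty$. For $\delta\ge0$ let $\zeta_\delta$ solve $P\zeta_\delta+f'(y)\zeta_\delta=v_\delta$ with zero data, where
\[
u+v_\delta=\begin{cases}\min\big(b,\ \beta(\cdot,y)+\beta_y(\cdot,y)\zeta_\delta\big)-\delta&\text{if }\sigma=1,\\ a+\delta&\text{if }\sigma=-1.\end{cases}
\]
This equation is globally Lipschitz in $\zeta_\delta$, so it is solvable and $\zeta_\delta\to\zeta_0$ uniformly as $\delta\to0$. The function $\sigma\zeta_0$ solves an equation of the form $P\zeta+V\zeta=F$, with the same $F$ as in $(i)$. By \eqref{comp}, $\sigma\zeta_0\ge c\,\sigma(y_*-y)\ge0$.

Where $\beta(\cdot,y)=a$ we have $y\ne y_*$, because $t_*=-\infty$. Therefore $\beta(\cdot,y)+\beta_y(\cdot,y)\zeta_0>a$ on the compact set $\bar Q$. It follows that $v_\delta$ satisfies \eqref{RCQ} for small $\delta>0$.
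\end{proof}

From now on $(\bar y,\bar u)\in\Phi$ is a \emph{locally optimal solution}: for some $\rho>0$ it minimizes $J$ among the feasible pairs with $\|u-\bar u\|_{L^\infty(Q)}\le\rho$. Square brackets, as in $L_u[\cdot]$, denote evaluation along $(\bar y,\bar u)$. We put
\[
w=\beta[\cdot]-a\ge0,\qquad Z=\{w=0\},\qquad d(z)=\min\big(1,\ \inf_{z'\in Z}|z-z'|_p\big),
\]
\[
Q_*=\{(x,t)\in\bar Q:\ t>t_*\},\qquad Q_\tau=\bar\Omega\times[\tau,T].
\]
The letter $\tau$ always denotes a number in $[0,T]$ with $\tau>t_*$, and constants may depend on it. Under $(H4)$, $Z$ is a compact subset of $\Omega\times[0,T]$. Also $Z\cap Q_*\subset\{t>0\}$, since $\bar y=y_*$ at $t=0$.

\begin{theorem}\label{thm-KKT}
Suppose that $(H1)$--$(H4)$ hold and $(\bar y,\bar u)$ is a locally optimal solution. Then there exist functions $\varphi$ and $e$ on $Q_*$, a function $\widehat e$ on $Q_*\setminus Z$, and a measure $\mu\ge0$ on $Z\cap Q_*$ with the following properties. For every $\tau$, we have $\varphi,e\in L^1(Q_\tau)$ and $\mu(Q_\tau)<\infty$. Moreover $e=0$ on $Z$, $\varphi$ is locally H\"older continuous on $Q_*\setminus Z$, and:

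\noindent$(i)$ (the adjoint equation) $\varphi=\G^*\nu$ on $Q_*\setminus Z$, where
\[
\nu=-\big(f'(\bar y)\varphi+L_y[\cdot]+g_y[\cdot]e\big)\,dxdt-g_y[\cdot]\mu ;
\]

\noindent$(ii)$ (the stationarity condition) $L_u[\cdot]-\varphi+\epsilon e+\widehat e=0$ a.e. in $Q_*\setminus Z$;

\noindent$(iii)$ (the complementarity conditions) a.e. in $Q_*\setminus Z$,
\[
e\ge0,\qquad e\,(g[\cdot]+\epsilon\bar u)=0,\qquad \widehat e\ge0\ \text{ if }\bar u>a,\qquad \widehat e\le0\ \text{ if }\bar u<b;
\]

\noindent$(iv)$ (the bounds near $Z$) $\sigma\varphi\ge-C$, and for $z\in Q_\tau\setminus Z$ and $z'\in C_{d(z)/4}(z)\cap\bar Q$,
\begin{equation}\label{crude}
|\varphi(z')|\le Cd(z)^{-N-2},\qquad|\varphi(z')-\varphi(z)|\le Cd(z)^{-N-2-\alpha}|z'-z|_p^\alpha .
\end{equation}
If $Z=\emptyset$, the theorem holds without $(H4)$, with $Q_*$ and $Q_\tau$ replaced by $\bar Q$ and with either value of $\sigma$.
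\end{theorem}

\begin{proof}
\textbf{Step 1.} Penalization.

We use the localized penalty method (see \cite{Ba}). Put $a_\rho=\max(a,\bar u-\rho)$ and $b_\rho=\min(b,\bar u+\rho)$. Let $(y_n,u_n)$ minimize
\[
J(y,u)+\frac12\|u-\bar u\|^2_{L^2(Q)}+\frac n2\|(g(\cdot,y)+\epsilon u)^+\|^2_{L^2(Q)}
\]
subject to \eqref{P2}--\eqref{P3} and $a_\rho\le u\le b_\rho$. A minimizer exists by $(F1)$ and the convexity of the integrands in $u$, and the minimum is at most $J(\bar y,\bar u)$.

Every weak-star limit point of $(u_n)$ is therefore feasible and lies within $\rho$ of $\bar u$. Hence $\liminf J(y_n,u_n)\ge J(\bar y,\bar u)$, which forces $u_n\to\bar u$ in $L^2(Q)$. Thus $y_n\to\bar y$ uniformly, and along a subsequence $u_n\to\bar u$ a.e.

Put $e_n=n(g(\cdot,y_n)+\epsilon u_n)^+$, and let $\varphi_n$ solve
\begin{equation}\label{adj-n}
P^*\varphi_n+f'(y_n)\varphi_n=-L_y(\cdot,y_n,u_n)-g_y(\cdot,y_n)e_n
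\end{equation}
with zero terminal and boundary values. The first-order condition says that the function
\[
\widehat e_n:=\varphi_n-\epsilon e_n-L_u(\cdot,y_n,u_n)-(u_n-\bar u)
\]
satisfies, a.e. in $Q$,
\begin{equation}\label{sign-n}
\widehat e_n\ge0\ \text{ if }u_n>a_\rho,\qquad \widehat e_n\le0\ \text{ if }u_n<b_\rho .
\end{equation}

\textbf{Step 2.} A bound away from $Z$.

Let $\delta>0$. Where $e_n>0$ we have $u_n>\beta(\cdot,y_n)$, and $\beta(\cdot,y_n)\to\beta[\cdot]\ge\bar u$ uniformly. So for $n\ge n(\delta)$ we have $u_n>a_\rho$ a.e. on $\{e_n>0\}\cap\{w\ge\delta\}$. By \eqref{sign-n},
\begin{equation}\label{away}
0\le\epsilon e_n\le|\varphi_n|+C\quad\text{a.e. on }\{w\ge\delta\}\quad\text{for }n\ge n(\delta),
\end{equation}
with $C$ independent of $\delta$.

\textbf{Step 3.} The mass of $e_n$ near $Z$.

This is the only step which uses $(H4)$. Since $-\sigma g_y(\cdot,y_n)\ge c$, equation \eqref{adj-n} and \eqref{comp} give
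\begin{equation}\label{oneside}
\sigma\varphi_n\ge c\,\G^*e_n-C\quad\text{in }Q .
\end{equation}
Fix $\tau$ and put $K_\delta=\{z\in Q_\tau:w(z)\le\delta\}$. We claim that for some $\delta>0$,
\begin{equation}\label{mass}
\sup_n\int_{K_\delta}e_n\,dxdt<\infty .
\end{equation}
If $Z\cap Q_\tau=\emptyset$, then $K_\delta$ is empty for small $\delta$. Otherwise let $(x_1,t_1)$ be a point of $Z\cap Q_\tau$ with least time. Since $t_1>t_*$, we have $\bar y(x_1,t_1)\ne y_*(x_1,t_1)$. By Proposition \ref{prop}$(i)$ and Egorov's theorem, there is a compact set $E\subset\Omega\times(0,t_1)$ of positive measure on which $\sigma(k[\cdot]-\bar u)\ge c$ and $u_n\to\bar u$ uniformly.

Let $n$ be large. If $\sigma=1$, then $e_n=0$ and $u_n<b_\rho$ on $E$. If $\sigma=-1$, then $u_n>a_\rho$ on $E$. In both cases \eqref{sign-n} gives $\sigma\varphi_n\le C$ a.e. on $E$. By \eqref{oneside}, $\G^*e_n\le C$ a.e. on $E$.

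Let $t_E<t_1$ be the last time occurring in $E$. For small $\delta$, $K_\delta$ is a compact subset of $\Omega\times(t_E,T]$. Then $G(s-t,x,\xi)\ge c$ for $(x,t)\in E$ and $(\xi,s)\in K_\delta$. This proves \eqref{mass}.

\textbf{Step 4.} Uniform estimates.

Since $f'\ge0$ and $\int_\Omega G\,d\xi\le1$, relations \eqref{adj-n}, \eqref{away} and \eqref{mass} give, for large $n$ and $t\in[\tau,T]$,
\[
\|\varphi_n(t)\|_{L^1(\Omega)}\le C+C\int_t^T\|e_n(s)\|_{L^1(\Omega)}\,ds\le C+C\int_t^T\|\varphi_n(s)\|_{L^1(\Omega)}\,ds .
\]
By Gronwall's inequality, $\varphi_n$, $e_n$ and $\nu_n:=P^*\varphi_n$ are bounded in $L^1(Q_\tau)$. By \eqref{gauss}, $\varphi_n=\G^*\nu_n$ is then bounded in $L^q(Q_\tau)$ for $1<q<1+2/N$.

Let $z\in Q_\tau\setminus Z$ and $r=d(z)/2$. By \eqref{away}, $|P^*\varphi_n|\le C(1+|\varphi_n|)$ in $C_r(z)\cap Q$ for large $n$, with $C$ independent of $z$. Hence $(F3)$ shows that $\varphi_n$ satisfies \eqref{crude} for large $n$. It also shows that, on each compact subset of $Q_*\setminus Z$, the $\varphi_n$ are uniformly bounded and uniformly H\"older continuous. By \eqref{away}, the $e_n$ are uniformly bounded there too.

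\textbf{Step 5.} Passing to the limit.

Along a diagonal subsequence, $\varphi_n\to\varphi$ weakly in each $L^q(Q_\tau)$ and locally uniformly on $Q_*\setminus Z$, and $e_n\,dxdt$ converges vaguely on $Q_*$. Let $\mu$ be the restriction of the limit measure to $Z$. Outside $Z$ the limit has a density $e$, and $e_n\to e$ locally weakly-star in $L^\infty$ there. We set $e=0$ on $Z$. Then $\nu_n\to\nu$ vaguely on $Q_*$.

Fix $z=(x,t)\in Q_*\setminus Z$. The kernel $G(s-t,x,\xi)$ is integrable, vanishes for $s\le t$, and is continuous except at $(\xi,s)=z$. Near $z$ the $\nu_n$ are uniformly bounded. We may therefore pass to the limit in $\varphi_n(z)=\G^*\nu_n(z)$, which gives $(i)$.

Define $\widehat e$ by $(ii)$. It is the local weak limit of $\widehat e_n$ in $L^2$. We have
\[
e_n\,(g(\cdot,y_n)+\epsilon u_n)\ge0,\qquad \widehat e_n(u_n-a_\rho)\ge0,\qquad \widehat e_n(b_\rho-u_n)\le0 .
\]
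These inequalities pass to the limit outside $Z$, because $u_n$ converges strongly. Together with $g[\cdot]+\epsilon\bar u\le0$ they give $(iii)$. Assertion $(iv)$ follows from \eqref{oneside} and Step 4.

If $Z=\emptyset$, then $w\ge\delta>0$ on $\bar Q$. Step 3 can then be omitted, and Step 4 with $\tau=0$ shows that $\varphi$ is bounded.
\end{proof}

We extend $\varphi$, $\nu$ and $\varphi_n$ by zero to $t>T$. By Step 4 and Caccioppoli's inequality, $\nabla\varphi_n$ is locally bounded in $L^2$ outside $Z$. Thus $\varphi$ is a continuous weak solution of $P^*\varphi=\nu$ near every point of $Q_*\setminus Z$, also across $t=T$, and it vanishes on $\Sigma$.

\section{H\"older and Lipschitz continuity of optimal controls}

By $(H3)$, the equation $L_u(x,t,y,\pi)=p$ defines a $C^1$ function $\pi(x,t,y,p)$ which increases with $p$. Outside $Z$ we have $a<m[\cdot]$. By Theorem \ref{thm-KKT}$(ii)$--$(iii)$, the function $\varphi-L_u[\cdot]$ is nonpositive where $\bar u<m[\cdot]$ and nonnegative where $\bar u>a$. Hence
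\begin{equation}\label{proj}
\bar u=\max\big(a,\ \min(m[\cdot],\ \pi(\cdot,\bar y,\varphi))\big)\quad\text{a.e. in }Q_*\setminus Z .
\end{equation}
We fix the representative of $\bar u$ which is given by \eqref{proj} on $Q_*\setminus Z$, equals $a$ on $Q_*\cap Z$, and equals $u_*$ on $\bar Q\setminus Q_*$. The last choice is permitted by Proposition \ref{prop}$(ii)$.

Let $K$ be a bound for $|L_u(\cdot,\bar y,u)|$ with $u\in[a,b]$, and put $\varphi_K=\max(-K,\min(K,\varphi))$. Replacing $\varphi$ by $\varphi_K$ does not change \eqref{proj}. We obtain the two basic inequalities
\begin{align}
&|\bar u(z)-\bar u(z')|\le C\big(|x-x'|+|t-t'|+|\bar y(z)-\bar y(z')|+|\varphi_K(z)-\varphi_K(z')|\big), \label{lip}\\
&0\le\bar u-a\le w\quad\text{on }Q_*, \label{squeeze}
\end{align}
where $z,z'\in Q_*\setminus Z$ in \eqref{lip}. Where $e>0$ we have $\bar u=\beta[\cdot]>a$, and so $\widehat e\ge0$. Therefore
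\begin{equation}\label{lambda}
0\le\epsilon e\le\lambda:=(\varphi-L_u[\cdot])^+\quad\text{a.e. in }Q_*\setminus Z .
\end{equation}

\begin{theorem}\label{thm-H}
Suppose that $(H1)$--$(H4)$ hold and $(\bar y,\bar u)$ is a locally optimal solution. Then:

\noindent$(i)$ $\bar u$ is H\"older continuous on $\bar Q\cap\{t\le t_*\}$ and on every $Q_\tau$ with $\tau>t_*$.

\noindent$(ii)$ On every compact subset of $Q_*\setminus Z$, $\bar u$ is Lipschitz continuous in $t$, uniformly in $x$. If $(H5)$ holds, it is Lipschitz continuous in $(x,t)$ there.

\noindent If the separation condition \eqref{sep} holds, then $(H4)$ can be dropped, and both conclusions hold on the whole of $\bar Q$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} H\"older continuity.

The function $u_*=k(\cdot,y_*)$ is H\"older continuous by $(F1)$. Next, decrease $\alpha$ in \eqref{crude} so that $\bar y$ is $\alpha$-H\"older continuous. Then $w\le Cd^\alpha$.

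Let $z,z'\in Q_\tau$ with $t\le t'$, let $h=|z-z'|_p$ be small, and put $\vartheta=\alpha/(N+2+2\alpha)$. If $d(z)\le h^\vartheta$, then \eqref{squeeze} gives $|\bar u(z)-\bar u(z')|\le Ch^{\alpha\vartheta}$. If $d(z)>h^\vartheta$, then $z'\in C_{d(z)/4}(z)$, and \eqref{lip} and \eqref{crude} give
\[
|\bar u(z)-\bar u(z')|\le Ch^{\alpha-\vartheta(N+2+\alpha)}=Ch^{\alpha\vartheta}.
\]
This proves $(i)$.

\textbf{Step 2.} The state is Lipschitz continuous in $t$ on $Q_\tau$.

We have $\bar y-y_0=\G F$ with $F=\bar u-f(\bar y)-Ay_0\in L^\infty(Q)$. By Step 1, Lemma \ref{lem-time} applies at each $z_0\in Q_\tau$ with $F_0=F(\cdot,t_0)$, and with $r,\alpha,M$ independent of $z_0$. The claim follows.

\textbf{Step 3.} The control is Lipschitz continuous in $t$ outside $Z$.

Let $S\subset Q_*\setminus Z$ be compact. Choose $r$ and $\tau$ such that the closed $r$-neighbourhood $S_r$ of $S$ in $\bar Q$ lies in $Q_\tau\setminus Z$. By Step 1, the functions $\lambda$ and $f'(\bar y)\varphi+L_y[\cdot]$ are H\"older continuous on $S_r$, with some exponent $\alpha'$.

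The multiplier $e$ may be discontinuous. However, if $z_0\in S$ and $\lambda(z_0)=0$, then \eqref{lambda} gives
\[
0\le e(z)\le C|z-z_0|_p^{\alpha'}\quad\text{a.e. in }S_r .
\]
So Lemma \ref{lem-time} applies at $z_0$ to the restriction of $\nu$ to $Q_\tau$, with a constant $F_0$. It yields
\begin{equation}\label{phi-lip}
|\varphi(x_0,t)-\varphi(x_0,t_0)|\le C|t-t_0|\quad\text{for }|t-t_0|\le r^2/2,
\end{equation}
uniformly over such points $z_0$.

Now take $(x,t),(x,t')\in S$ with $|t-t'|\le r^2/2$. If $\lambda$ vanishes at one of these points, then \eqref{lip}, \eqref{phi-lip} and Step 2 give $|\bar u(x,t)-\bar u(x,t')|\le C|t-t'|$. If $\lambda$ is positive at both, then $\bar u=m[\cdot]$ at both by \eqref{proj}, and Step 2 gives the same bound.

Under $(H5)$, the functions $\bar y$ and $\varphi$ belong to $W^{2,1}_q$ near each point of $S$ for all $q<\infty$. Hence they are locally Lipschitz continuous in $x$, and so is $\bar u$ by \eqref{lip}. This proves $(ii)$.

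Finally, \eqref{sep} reads $(\bar u-a)+\epsilon(\beta[\cdot]-\bar u)\ge\gamma$. Both brackets are nonnegative and their sum is $w$, so \eqref{sep} is equivalent to $Z=\emptyset$. By the last assertion of Theorem \ref{thm-KKT}, the above proof then applies on $\bar Q$ without $(H4)$.
\end{proof}

For smooth coefficients we obtain a modulus of continuity which does not depend on the dimension.

\begin{theorem}\label{thm-mod}
Suppose that $(H1)$--$(H5)$ hold and $(\bar y,\bar u)$ is a locally optimal solution. Then for every $\tau\in[0,T]$ with $\tau>t_*$ there is a constant $C$ such that \eqref{modulus} holds on $\bar\Omega\times[\tau,T]$. In particular, if $t_*=-\infty$, then \eqref{modulus} holds on $\bar Q$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} The admissible interval shrinks quadratically.

By Theorem \ref{thm-H}$(i)$ and the Schauder estimates, $w_t$ and $D_x^2w$ are bounded on compact subsets of $\Omega\times(\max(0,t_*),T]$. This set contains $Z\cap Q_*$. At a point of $Z\cap Q_*$ the function $w(\cdot,t)\ge0$ has an interior zero, so $\nabla_xw=0$ there. Taylor's formula and \eqref{squeeze} give
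\begin{equation}\label{quad}
0\le\bar u-a\le Cd^2\quad\text{on }Q_\tau .
\end{equation}

\textbf{Step 2.} The adjoint state near points where it is not truncated.

Choose $d_0\in(0,1)$ such that $Z$ has spatial distance greater than $2d_0$ from $\Sigma$. By Theorem \ref{thm-KKT}$(iv)$, there is $C_1\ge1$ such that $p:=\sigma\varphi+C_1\ge1$. By \eqref{lambda}, outside $Z$ we have
\[
|P^*p|\le C(1+|\varphi|)\le C_0\,p .
\]
Let $z_0\in Q_\tau$ satisfy $0<d:=d(z_0)\le d_0$ and $|\varphi(z_0)|\le K$. By \eqref{crude}, Lemma \ref{lem-log} applies with $r=d/4$ and $M=Cd^{-N-2}$. Then $r_1$ is comparable to $d/\ell(d)$, and $p(z_0)\le K+C_1$. Hence, for $z\in C_{cd/\ell(d)}(z_0)$,
\begin{equation}\label{fine}
|\varphi(z)-\varphi(z_0)|\le C\Big(\frac{\ell(d)}d\,|x-x_0|+\frac{\ell(d)^2}{d^2}\,(t-t_0)+(t-t_0)^{1/2}\Big).
\end{equation}

\textbf{Step 3.} Balancing the two estimates.

It suffices to consider, for small $h>0$, pairs $z,z'\in Q_\tau$ of the following two kinds:
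\begin{align*}
&t'=t,\quad|x'-x|=h,&&\text{for which we put }\delta=(h\,\ell(h))^{1/3};\\
&x'=x,\quad t'-t=h,&&\text{for which we put }\delta=(h\,\ell(h)^2)^{1/4}.
\end{align*}
In both cases we must show that $|\bar u(z)-\bar u(z')|\le C\delta^2$. Note that $\ell(\delta)\le\ell(h)$ and $|z-z'|_p\le\delta^2=o(\delta/\ell(\delta))$.

If $d(z)\le2\delta$, the bound follows from \eqref{quad}. If $d(z)\ge d_0/2$, it follows from Theorem \ref{thm-H}$(ii)$.

In the remaining case the segment from $z$ to $z'$ lies in $Q_\tau$, and $\delta\le d\le d_0$ on it. If $|\varphi|>K$ on the whole segment, then $\varphi_K(z)=\varphi_K(z')$ by continuity. Otherwise let $z_0$ be the first point of the segment at which $|\varphi|\le K$. Then $\varphi_K(z)=\varphi_K(z_0)$, and \eqref{fine} applies to $z_0$ and $z'$. Since $\ell(s)/s$ is decreasing, $|\varphi_K(z)-\varphi_K(z')|$ is at most
\[
C\,\frac{h\,\ell(h)}{\delta}=C\delta^2\qquad\text{or}\qquad C\Big(\frac{h\,\ell(h)^2}{\delta^2}+h^{1/2}\Big)\le C\delta^2
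\]
for pairs of the first or second kind, respectively. Also $|\bar y(z)-\bar y(z')|\le C|z-z'|_p\le C\delta^2$, because $\bar y\in W^{2,1}_q(Q)$ for all $q<\infty$. Inequality \eqref{lip} completes the proof.
\end{proof}

\section{Sharpness of the results}

In this section $\Omega$ is the unit ball of $\R^N$, $N\ge2$, and
\[
A=-\Delta,\qquad f(y)=y,\qquad\epsilon=1,\qquad g(x,t,y)=\psi(x,t)-y .
\]
The mixed constraint is then $u\le y-\psi$, and the sign condition of \cite{KK} holds. The three problems below are strictly convex and satisfy $(H1)$--$(H5)$.

Let $G_0(s,x)=(4\pi s)^{-N/2}\exp(-|x|^2/(4s))$. The difference $G_0(s,x)-G(s,x,0)$, extended by zero to $s\le0$, solves the heat equation in $\Omega\times\R$. By the maximum principle it lies between $0$ and $Cs$ for $s>0$.

\begin{theorem}\label{thm-sharp}
Let $T=1/10$, $y_0=0$, $a=0$, $b=3$, $L=\frac12(u+1)^2$ and $\psi=\eta-|x|^2-(T-t)$. There is $\eta\in\R$ for which $t_*=-\infty$, the problem has a unique solution, $Z=\{(0,T)\}$, and
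\[
\limsup_{h\to0}\ \sup_{|x-x'|=h,\ t}\frac{|\bar u(x,t)-\bar u(x',t)|}{(h\,\ell(h))^{2/3}}>0,\qquad
\limsup_{h\to0}\ \sup_{x,\ |t-t'|=h}\frac{|\bar u(x,t)-\bar u(x,t')|}{h^{1/2}\,\ell(h)}>0 .
\]
\end{theorem}

\begin{proof}
Put $\varrho=|x|^2+T-t$. For $\kappa>0$ let $E_\kappa=\{(x,t)\in Q:\kappa G_0(T-t,x)\ge1/2\}$. Since $G_0(T-t,x)\le C\varrho^{-N/2}$, we have $\sup_{E_\kappa}\varrho\to0$ as $\kappa\to0$. Let $\mathcal K$ be the closed convex set of pairs $(u,F)\in L^2(Q)^2$ which are radial in $x$ and satisfy
\[
0\le u\le2\varrho\,\chi_{E_\kappa},\qquad|F|\le4 .
\]

\textbf{Step 1.} For small $\kappa$, the state $y$ of every such $u$ satisfies $|y-y(0,T)|\le\varrho/2$.

Let $y_j$ be the state of the control $u\,\chi_{\{4^{-j-1}<\varrho\le4^{-j}\}}$. Then $y=\sum_{j\ge j_0}y_j$, where $j_0\to\infty$ as $\kappa\to0$. This control is at most $2\cdot4^{-j}$ and vanishes for $t<T-4^{-j}$, so $0\le y_j\le2\cdot16^{-j}$.

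On $\{\varrho<4^{-j-1}\}$ the function $y_j$ solves the homogeneous equation. Interior estimates give $|\partial_ty_j|+|D_x^2y_j|\le C4^{-j}$ on $\{\varrho\le4^{-j-2}\}$, and $\nabla y_j(0,t)=0$ by symmetry. Hence $|y_j-y_j(0,T)|\le C4^{-j}\varrho$ on this set. Outside it the same inequality follows from the bound on $y_j$. Summing over $j$ proves the claim. We fix such a small $\kappa$.

\textbf{Step 2.} Construction of the solution.

Given $(u,F)\in\mathcal K$, put
\[
w=\varrho+y-y(0,T),\qquad\varphi=\kappa G(T-t,x,0)-\G^*F,
\]
\[
\widetilde u=\min\big(w,(\varphi-1)^+\big),\qquad\widetilde F=\min(\varphi,1+w).
\]
Then $\varrho/2\le w\le3\varrho/2<2$ and $|\G^*F|\le4(T-t)\le2/5$. Thus $|\widetilde F|\le4$, and $\varphi>1$ is possible only on $E_\kappa$. So $(\widetilde u,\widetilde F)\in\mathcal K$.

By $(F1)$ the map $(u,F)\mapsto(\widetilde u,\widetilde F)$ is continuous and compact. Schauder's theorem gives a fixed point $(\bar u,F)$, with state $\bar y$. We set $\eta=\bar y(0,T)$. Then $w=\bar y-\psi$, the pair $(\bar y,\bar u)$ is feasible, and $Z=\{(0,T)\}$. On $\Sigma$ we have $\psi=-w<0$, so $(H4)$ holds.

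Near $t=0$ we have $\bar u=0<m[\cdot]\le u_*$. Proposition \ref{prop}$(ii)$ then gives $t_*\le0$. Since $w(\cdot,0)>0$, it follows that $t_*=-\infty$.

\textbf{Step 3.} Optimality.

Put $e=(\varphi-1-w)^+=\varphi-F$ and $\widehat e=\min(\varphi-1,0)$. Then $\bar u+1=\varphi-e-\widehat e$. Let $(y,u)\in\Phi$ and $\zeta=y-\bar y$, so that $P\zeta=u-\bar u-\zeta$. The definition of $\varphi$ gives $\int_Q\varphi\,P\zeta=\kappa\zeta(0,T)-\int_QF\zeta$. Therefore
\[
\int_Q(\bar u+1)(u-\bar u)=\kappa\,\zeta(0,T)+\int_Qe\,(\zeta-u+\bar u)-\int_Q\widehat e\,(u-\bar u).
\]
Each of the three terms on the right, taken with its sign, is nonnegative:
\begin{itemize}
\item $y\ge\psi$ on $\bar Q$, so $\zeta(0,T)=y(0,T)-\eta\ge0$;
\item where $e>0$ we have $\bar u=\bar y-\psi$, so $\zeta-u+\bar u=y-\psi-u\ge0$;
\item where $\widehat e<0$ we have $\bar u=0\le u$.
\end{itemize}
By strict convexity, $\bar u$ is the unique optimal control.

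\textbf{Step 4.} The lower bounds.

For small $s>0$ choose $x_s$ with $\kappa G_0(s,x_s)=1$, and put $r=|x_s|$. Then $r^2\sim2Ns\log(1/s)$ as $s\to0$. In particular $s=o(r^2)$. Consider the four points
\[
z_\pm=\big(\sqrt{1\mp4s}\;x_s,\ T-s\big),\qquad z'_\pm=\big(x_s,\ T-s\mp4s^2\big).
\]
At $z_\pm$ and at $z'_\pm$, direct computation gives $\log(\kappa G_0(T-t,x))=\pm r^2(1+o(1))$. Since $|\varphi-\kappa G_0(T-t,x)|\le C(T-t)$, we get
\[
\varphi-1=\pm r^2(1+o(1)),\qquad w\ge\big(\tfrac12-o(1)\big)r^2
\]
at these points. Hence $\bar u\ge r^2/4$ at $z_+$ and $z'_+$, while $\bar u=0$ at $z_-$ and $z'_-$.

The spatial distance between $z_+$ and $z_-$ is $h\sim4rs$, so $h\,\ell(h)$ is comparable to $rs\log(1/s)$, that is, to $r^3$. The time difference between $z'_+$ and $z'_-$ is $h=8s^2$, so $h^{1/2}\ell(h)$ is comparable to $s\log(1/s)$, that is, to $r^2$. Both assertions follow.
\end{proof}

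Thus an optimal control need not be H\"older continuous with exponent $2/3$ in $x$, nor with exponent $1/2$ in $t$. The next example shows that the critical time must be excluded in Theorems \ref{thm-H} and \ref{thm-mod}.

\begin{example}[A jump at the critical time]\label{ex-jump}
Let $a=0$, $L=\frac12(u+1)^2$, $T=2t_0$ and $s=t-t_0$. Let $Y$ solve
\[
Y'+(2N+1)Y=6N^2s^2,\qquad Y(t_0)=1 .
\]
Choose $t_0\le1/8$ so small that $12Nt_0^2\le1$ and $1/2\le Y\le2$ on $[0,T]$. Put $y_1=(1-|x|^2)Y$ and
\[
W:=Py_1+y_1=2N|x|^2Y+6N^2(1-|x|^2)s^2 .
\]
Take $\psi=y_1-W$, $y_0=y_1(\cdot,0)$ and $b>\max W$. We have
\[
\tfrac N2|x|^2+6N^2s^2\le W\le4N|x|^2+6N^2s^2 .
\]
Since $\beta(\cdot,y_1)=W$, it follows that $y_*=y_1$, $u_*=W$ and $t_*=t_0$.

Let $\bar u=W\chi_{\{t<t_0\}}$, with state $\bar y$. The function $\zeta=y_1-\bar y$ vanishes for $s\le0$ and solves $P\zeta+\zeta=W$ for $s>0$. By comparison, for $0\le s\le t_0$,
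\[
\zeta\le4N|x|^2s+4N^2s^2+2N^2s^3\le W .
\]
Hence $\bar y-\psi=W-\zeta\ge0$, and $\bar u$ is feasible.

By Proposition \ref{prop}$(ii)$, every feasible control satisfies $u\ge\bar u\ge0$. So $\bar u$ is the optimal control. It jumps at $t=t_*$ at every $x\ne0$.
\end{example}

The last example shows that the Lipschitz continuity in Theorem \ref{thm-H} is not shared by the multipliers or by the adjoint state.

\begin{example}[Two upper bounds active at the same point]\label{ex-junction}
Let $T=1$, $y_0=0$, $a=-1$, $b=0$, $L=\frac12(u-1)^2$ and $\psi=s-|x|^2$, where $s=t-1/2$. Then $y_*=0$ for $s\le0$. For $s>0$ we have $y_*\le0$ and $Py_*\ge\min(-y_*,|x|^2-s)\ge-s$, so $-s^2/2\le y_*\le0$.

Thus $\beta(\cdot,y_*)\ge-5/8>a$, and $u_*$ is feasible. By Proposition \ref{prop}$(i)$, every feasible control satisfies $u\le u_*\le0$. Hence $\bar u=u_*$ is optimal, and \eqref{sep} holds. By Theorem \ref{thm-H}, $\bar u$ is Lipschitz continuous. It is not of class $C^1$, since $\bar u(0,t)=-s^+ +O(s^2)$.

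Let $\varphi,e,\widehat e$ be any multipliers as in Theorem \ref{thm-KKT}. Then $P^*\varphi+\varphi=e\ge0$, so $\varphi\ge0$. On $D_1=Q\cap\{|x|^2<s\}$ we have $a<\bar u<b$, and therefore $e=\varphi+1-\bar u\ge1$. Outside $D_2=Q\cap\{|x|^2\le5s/4\}$ the mixed constraint is inactive, and therefore $e=0$. So $e$ is discontinuous at $(0,1/2)$.

For $t<1/2$ we have
\[
\exp(-t)\,\varphi(0,t)=\int_{D_2}G(t'-t,0,\xi)\exp(-t')\,e(\xi,t')\,d\xi dt' .
\]
On $D_2$ we have $|\xi|^2\le5/8$, so the time derivative of $G-G_0$ is bounded there. We also have $|\xi|^2\le\frac54(t'-t)$, which gives $-\partial_sG_0(t'-t,\xi)\ge c\,(t'-t)^{-N/2-1}$. Keeping only the contribution of $D_1$, we obtain
\[
\frac{d}{dt}\big[\exp(-t)\,\varphi(0,t)\big]\ge c\int_0^{1/2}\frac{s^{N/2}\,ds}{(s+\frac12-t)^{N/2+1}}-C\ \longrightarrow\ +\infty\quad\text{as }t\uparrow\tfrac12 .
\]
Hence $\varphi$ is not Lipschitz continuous in $t$.
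\end{example}

\begin{thebibliography}{99}

\bibitem{AR} N. Arada and J.-P. Raymond, Optimal control problems with mixed control-state constraints, {\it SIAM J. Control Optim.} 39 (2000), 1391--1407.

\bibitem{Ba} V. Barbu, {\it Optimal Control of Variational Inequalities}, Pitman, 1984.

\bibitem{BC} J. Becerril and K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834.

\bibitem{BT} M. Bergounioux and F. Tr\"oltzsch, Optimal control of semilinear parabolic equations with state-constraints of bottleneck type, {\it ESAIM Control Optim. Calc. Var.} 4 (1999), 595--608.

\bibitem{Ca} L.A. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, {\it Ann. of Math.} 130 (1989), 189--213.

\bibitem{CT10} E. Casas and F. Tr\"oltzsch, Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems, {\it ESAIM Control Optim. Calc. Var.} 16 (2010), 581--600.

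\bibitem{CT21} E. Casas and F. Tr\"oltzsch, Sparse optimal control for a semilinear heat equation with mixed control-state constraints -- regularity of Lagrange multipliers, {\it ESAIM Control Optim. Calc. Var.} 27 (2021), Article 2.

\bibitem{Da} E.B. Davies, {\it Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DO} A.V. Dmitruk and N.P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707.

\bibitem{Kh} H. Khanh, Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints, arXiv:2612.34185.

\bibitem{KK1} H. Khanh and B.T. Kien, Regularity of multipliers and second-order optimality conditions for semilinear parabolic optimal control problems with mixed pointwise constraints, arXiv:2306.10295.

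\bibitem{KK} H. Khanh and B.T. Kien, Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems, arXiv:2309.01368.

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, {\it Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{Li} G.M. Lieberman, {\it Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{NTGH} V.H. Nhu, N.Q. Tuan, N.B. Giang and N.T.T. Huong, Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints, arXiv:2105.09857.

\bibitem{Ou} E.M. Ouhabaz, {\it Analysis of Heat Equations on Domains}, Princeton University Press, 2005.

\bibitem{RT} A. R\"osch and F. Tr\"oltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, {\it SIAM J. Control Optim.} 46 (2007), 1098--1115.

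\bibitem{SZ} P. Souplet and Q.S. Zhang, Sharp gradient estimate and Yau's Liouville theorem for the heat equation on noncompact manifolds, {\it Bull. London Math. Soc.} 38 (2006), 1045--1053.

\bibitem{Tr} F. Tr\"oltzsch, {\it Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
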